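# Sharp Limits on Ground Truth Bias in Tuple-Counting Cluster Validity Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

An external *cluster validity index* (CVI) scores a clustering against a ground truth partition. Lei et al. showed that the *Rand Index* (RI) may prefer either more or fewer clusters, depending on the ground truth, and called this *ground truth* (GT) bias. For the RI, the preference for more clusters first appears when the ground truth has three subsets.

In this work, we determine how far this threshold can be moved. The RI averages a symmetric disagreement cost over pairs of objects. We allow any symmetric cost on $k$-tuples. For random candidates, GT bias can be avoided on all ground truths with at most $r\ge3$ subsets exactly when $k$ draws from $r$ equally likely labels are more likely than not to contain a repetition. The least such $k$ is asymptotic to $\sqrt{2r\ln2}$. When candidates may be partly correct, GT bias can be avoided exactly when $k\ge r$. In both cases we prove a lower bound and construct an index that attains it.

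We then show that nonlinear normalization cannot remove the obstruction. Every continuous symmetric function of $k$-tuple frequencies that is optimal exactly at perfect agreement has GT bias with at most $k^3$ subsets. For pair-counting indices, including the *Adjusted Rand Index* (ARI), three subsets suffice.

**Keywords:** External Cluster Validity Indices, Rand Index, Ground Truth Bias, Tuple Counting, Lower Bounds

## 1. Introduction

External CVIs are often used to choose among candidate partitions with different *numbers of clusters* (NC). Cutting a cluster into pieces at random adds no information about the ground truth, but it usually changes the score. Following Lei et al. [1], we speak of NCinc bias if the score improves as clusters are added, and of NCdec bias if it deteriorates. GT bias means that the direction depends on the ground truth. As in [1], the groups of the ground truth are called *subsets* and those of a candidate are called *clusters*.

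Lei et al. proved that, for random balanced candidates, the quadratic entropy of the ground truth decides the direction for the RI. They found GT bias in 5 of 26 pair-counting indices. In a further experiment, with one cluster copied from the ground truth, they also observed it in the ARI, and left its analysis open.

Could a better counting rule avoid these reversals? The next two examples show that the answer depends on how many objects the rule examines at a time and on what the candidates already get right. All values are limits for large data sets.

### 1.1. Example 1 - Triples postpone GT bias

Let the subsets have proportions $p_i$, and assign the objects to $c$ clusters uniformly at random. Let $\beta_k$ be the probability that $k$ random objects lie in $k$ different subsets. Then
$$1-RI=\beta_2+(1-2\beta_2)(1-1/c).$$
The two opening examples of [1] have five subsets, with $\beta_2=0.8$ and $\beta_2=0.35$. The RI therefore moves in opposite directions on them.

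Now charge each *triple* of objects as follows:

- $0$ if both partitions group it in the same way;
- $13$ if exactly one of them separates all three objects;
- $3/2$ if each joins exactly one pair and these pairs differ;
- $1$ otherwise.

The average cost is
$$1+12\beta_3+(12-25\beta_3)(1-1/c)(1-2/c)-c^{-2}\sum_i p_i^3 .$$
Every ground truth with at most five subsets has $\beta_3\le12/25$, so this cost increases with $c$ for all of them. We will see that no choice of costs on triples works for six subsets.

### 1.2. Example 2 - GT bias with partly correct candidates

Take a candidate with four equal clusters, and split the fourth at random into $t$ parts. Consider two ground truths with three subsets, in which subset $i$ contains cluster $i$. They differ only on the fourth cluster. The RI, the *Jaccard Index* (JI) and the ARI all reverse direction.

| Fourth cluster | RI | JI | ARI | Status |
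|---|---|---|---|---|
| shared equally by the subsets | $\frac{41-1/t}{48}$ | $\frac{9+1/t}{16+2/t}$ | $\frac{12}{19+1/t}$ | NCinc |
| contained in subset 1 | $\frac{13+1/t}{16}$ | $\frac{3+1/t}{6}$ | $\frac{15+5/t}{27+1/t}$ | NCdec |

This article turns the two examples into general limits. Our contributions are the following.

1. For random candidates, we find the exact number of subsets that an average over $k$-tuples can handle without GT bias (Theorem 1).
2. For partly correct candidates, we prove that this number is exactly $k$ when $k\ge3$ (Theorem 2).
3. We prove that a reversal with three subsets, as in Example 2, occurs for every continuous symmetric pair-counting index that recognizes perfect agreement (Theorem 3).
4. We extend this impossibility to nonlinear indices of every order (Theorem 4).

Section 2 reviews earlier work. Sections 3 and 4 define the experiments and the indices. Section 5 treats averages over tuples, Section 6 treats nonlinear indices, and Section 7 concludes. The proofs are in Appendix A.

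## 2. Related Work

We group the earlier work into three topics.

**NC Bias.** Hubert and Arabie [2] and Vinh et al. [3] correct indices by their expected values on random partitions. Gösgens et al. [4] analyze pair-counting indices at the expected pair counts of a random candidate. In that sense the ARI, the correlation coefficient and the first Sokal–Sneath index are unbiased. Theorem 3 applies to all three, because it also allows informative candidates. Tiffeau-Mayer [5] proposes two asymmetric scores, each monotone under refinement. We ask what a single symmetric score can achieve.

**GT Bias.** Milligan and Cooper [6] observed a reversal for the RI, and Lei et al. [1] gave its exact condition. Warrens and van der Hoef [7] explain how several families of pair-counting indices respond to unequal cluster sizes. These works study given formulas. Meilă [8] proves an impossibility theorem for a whole class of distances, but it concerns lattice additivity and boundedness. We know of no earlier lower bound on the tuple size needed to avoid GT bias.

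**Tuple Counting.** An index based on triples already appears in [2]. Higher-order counts also underlie the generalized entropy indices of Simovici [9] and Romano et al. [10] at integer orders, and the $k$-tuple hierarchy of Gates [11]. Our averages are U-statistics in the sense of Hoeffding [12]. The proof of Theorem 4 uses homomorphism counts [13]. It also borrows from Erdős, Lovász and Spencer [14] the idea of filling an open set of counts by varying the weights in a disjoint union.

## 3. Notation and Definitions

### 3.1. Notation

A ground truth $U$ and a candidate $V$ are described by a *table* $P$. This is a finite nonnegative matrix of total mass 1 with no zero row or column. The entry $P_{ij}$ is the proportion of objects in subset $i$ and cluster $j$, and the row sums are $p_i$. Thus $U=V$ exactly when $P$ is diagonal up to relabeling.

We write $P[j,t]$ for the table in which column $j$ is replaced by $t$ copies of itself, each divided by $t$. It describes a uniformly random split of cluster $j$. The symbol $\oplus$ denotes a block diagonal sum.

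All indices $D$ are min-optimal, with value 0 when $U=V$. For example, the RI is represented by $1-RI$. We call $D$ *separating* if it is positive whenever $U\ne V$.

### 3.2. Definitions

**Definition 1.** An *experiment* is a sequence $P[j,t]$, $t=1,2,\dots$. Its status is NCdec, NCneu or NCinc if $D(P[j,t])$ is, respectively, strictly increasing, constant or strictly decreasing in $t$. The experiment has *random candidates* if $P$ has one column.

The theorems of [1] concern random candidates. The ARI experiment in [1, Section 7] starts from a table with two columns and splits the second.

**Definition 2.** An index is *free of GT bias up to $r$* if all experiments with at most $r$ rows have one and the same status. It is *free of GT bias up to $r$ for random candidates* if this holds for the experiments with random candidates.

**Definition 3.** An index is *$r$-safe* if $D(P[j,t])\ge D(P)$ for all $j$, $t$ and all tables $P$ with at most $r$ rows.

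Safety says that random splitting never improves a score. A violation by a separating index is a reversal in the sense of [1]. The ground truth $U$ prefers the split candidate to $V$, whereas the ground truth $V$ ranks the same two candidates in the opposite order.

## 4. Tuple-counting External Cluster Validity Measures

Let $\Pi_k$ be the set of partitions of $\{1,\dots,k\}$, where $k\ge2$. We write $|\pi|$ for the number of blocks of $\pi$, $\hat0$ for the partition into singletons, and $\hat1$ for the partition with one block. The Stirling number $S(k,m)$ counts the partitions with $m$ blocks.

Draw $k$ objects independently from $P$. Their rows induce a partition $\pi\in\Pi_k$ and their columns induce $\sigma\in\Pi_k$. The distribution $z_k(P)$ of $(\pi,\sigma)$ is the *profile* of $P$. For $k=2$, it consists of the four usual pair frequencies.

**Definition 4.** A *kernel* of order $k$ is a nonzero function $\varphi:\Pi_k\times\Pi_k\to[0,\infty)$ with $\varphi(\pi,\sigma)=\varphi(\sigma,\pi)$ and $\varphi(\pi,\pi)=0$. It defines the *averaging index*
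$$D_\varphi(P)=\mathbb E\,\varphi(\pi,\sigma).$$

Averaging $\varphi$ over permutations of the $k$ positions does not change $D_\varphi$, so we assume that it is invariant under them. For $k=2$, the only averaging indices are the multiples of $1-RI$.

These definitions apply directly to finite data. Suppose that $N\ge k$ objects are drawn from $P$ and that $\varphi$ is averaged over all their $k$-element sets. The expected result is exactly $D_\varphi(P)$.

**Definition 5.** A *counting index* of order $k$ has the form $D(P)=f(z_k(P))\ge0$ and satisfies $D(P^{T})=D(P)$. We require $f$ to be continuous at the profile of every table with at least two rows and two columns.

Every averaging index is a counting index. The ARI, JI, Fowlkes–Mallows index, correlation coefficient and first Sokal–Sneath index all give separating counting indices of order 2.

## 5. Bias Due to Ground Truth for Averaging Indices

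We first show that an index can avoid GT bias in only one way.

**Lemma 1.** *Let $r\ge2$, and let $D$ be separating or an averaging index of order $k\le r$. If $D$ is free of GT bias up to $r$, then its common status is NCdec, and hence it is $r$-safe. For such an averaging index, the conclusion about the status also holds when only random candidates are considered.*

### 5.1. Random candidates

Define the birthday probability
$$b_k(r)=\frac{r(r-1)\cdots(r-k+1)}{r^k}.$$
For $r\ge3$ it never equals $1/2$, since $r-1$ does not divide $r^k$.

**Theorem 1.** *Let $k\ge2$ and $r\ge3$.*

1. *If $b_k(r)>1/2$, no averaging index of order $k$ is free of GT bias up to $r$ for random candidates. For the balanced ground truth with $r$ subsets, its value $D_c$ at $c$ clusters satisfies $D_r>0$ and*
$$D_r\ge 2b_k(r)\lim_{c\to\infty}D_c .$$
2. *If $b_k(r)<1/2$, some averaging index of order $k$ is a metric and is free of GT bias up to $r$ for random candidates.*

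Thus tuples of sizes $3,4,5,6$ can handle $5,9,16,23$ subsets, respectively, and 365 subsets need tuples of size 23. The usual birthday estimate gives $k\sim\sqrt{2r\ln2}$. The neutral case of the RI in [1, Theorem 3] is the boundary case $b_2(2)=1/2$.

Raising the order of the entropy used in [1] does not give this improvement. For random candidates, the generalized variation of information of order $k$ is proportional to $\gamma+(1-2\gamma)c^{1-k}$, where $\gamma=\sum_ip_i^k$. For $k\ge3$, it is NCinc already with two equal subsets.

### 5.2. Partly correct candidates

Our main theorem shows that informative candidates need much larger tuples.

**Theorem 2.** *Let $k\ge2$.*

1. *No averaging index of order $k$ is $(k+1)$-safe.*
2. *Some separating averaging index of order $k$ is $k$-safe. For $k\ge3$, it has status NCdec in every experiment with at most $k$ rows.*

*Consequently, for $r\ge3$, an averaging index of order $k$ can be free of GT bias up to $r$ if and only if $k\ge r$.*

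The index is explicit. Call a partition a *hook* if it has exactly one block of size at least two, and call that block its *head*. Let $\omega\in(0,1]$ be the least fraction of hooks among the $m$-block partitions of $n$ objects, over $1\le m<n\le k$. Let $\operatorname{sep}_B(\pi)$ be the fraction of pairs in $B$ that $\pi$ separates. Put
$$A(\pi,\sigma)=\begin{cases}1&\text{if }\sigma=\hat0\ne\pi,\\ \omega^{|B|-2}\operatorname{sep}_B(\pi)&\text{if }\sigma\text{ is a hook with head }B,\\ 0&\text{otherwise,}\end{cases}$$
and
$$\varphi(\pi,\sigma)=A(\pi,\sigma)+A(\sigma,\pi).\tag{1}$$

For $k=2$, we get $D_\varphi=2(1-RI)$. For $k=3$, the kernel $\varphi/2$ charges $1/3$ when one partition joins the whole triple and the other joins exactly one pair. It charges 1 for every other disagreement. This simple index has no reversal in Example 2.

For larger $k$, the kernel ignores some disagreements within a tuple, although the index still separates all partitions. This is unavoidable.

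**Corollary 1.** *If $\varphi(\pi,\sigma)>0$ whenever $\pi\ne\sigma$, then $D_\varphi$ is not 4-safe, whatever its order.*

## 6. GT Bias for the ARI and Other Nonlinear Indices

Nonlinear indices escape Theorem 1: the ARI is 0 on every independent table with at least two rows. With partly correct candidates, however, no function of pair counts improves on the threshold of the RI.

**Theorem 3.** *No separating counting index of order 2 is 3-safe. In particular, none is free of GT bias up to 3.*

Since the RI is 2-safe, the number 3 in the first assertion is best possible. The GT bias observed for the ARI in [1] therefore cannot be repaired by any other symmetric continuous normalization that recognizes perfect agreement. Larger tuples only postpone it.

**Theorem 4.** *No separating counting index of order $k$ is $k^3$-safe. Hence a separating counting index that is free of GT bias up to $r$ has order greater than $r^{1/3}$.*

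The restriction to a fixed order matters. On tables, the Shannon variation of information increases by $q\log t$ when a cluster of mass $q$ is split, whatever the ground truth.

## 7. Conclusions

The reversal of the RI at three subsets is forced by the fact that it compares objects two at a time. Among averages over $k$-tuples, the exact limit is the birthday threshold for random candidates and $k$ subsets for partly correct candidates. The indices that attain these limits consistently penalize random splitting.

For nonlinear separating indices, the largest attainable safety level lies between $k$ and $k^3-1$. We have determined it only for $k=2$. Also, Theorems 2–4 concern the direction of the bias and give no lower bound on its size. Both questions remain open.

## Appendix A. Proofs

**Proof of Lemma 1.** It suffices to find an experiment with $D(P[j,t])>D(P)$ for some $t$. If $D$ is separating, take a diagonal table with two rows.

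Now let $D=D_\varphi$. If $\varphi(\hat1,\sigma)>0$ for some $\sigma$, take $P=(1)$ and $t=k$. By continuity, a nearby column with two rows also works. Otherwise $\varphi(\cdot,\hat1)=0$, and we take the balanced column with $k$ rows. Then $D(P)=0<D(P[1,k])$, since every pair $(\pi,\sigma)$ has positive probability under $P[1,k]$. ∎

Both constructions use the following standard facts.

**Lemma 2.** *Place $n$ objects independently and uniformly in $t$ parts, and let $m_t$ be the number of occupied parts.*

1. *Given $m_t=m$, the induced partition is uniform among those with $m$ blocks.*
2. *$\Pr(m_t>m)$ is nondecreasing in $t$.*
3. *The probability that a uniform $m$-block partition separates two given objects is nondecreasing in $m$.*

*Proof.* Each $m$-block partition arises from $t(t-1)\cdots(t-m+1)$ assignments, which gives (1).

For (2), add the objects one at a time. The number of occupied parts rises from $m$ to $m+1$ with probability $1-m/t$. This increases with $t$, so the processes can be coupled monotonically.

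For (3), the probability of not being separated is 0 at $m=n$. For $m<n$, its reciprocal is
$$\frac{S(n,m)}{S(n-1,m)}=m+\frac{S(n-1,m-1)}{S(n-1,m)}.$$
This increases with $m$ by the log-concavity inequality $S(l,m)^2\ge S(l,m-1)S(l,m+1)$ [15]. ∎

**Proof of Theorem 1.** (1) Here $r\ge k$. Put $G=\mathbb E\,\varphi(\pi,\hat0)=\lim_cD_c$. At $c=r$, the partitions $\pi,\sigma$ are independent and identically distributed with full support, so $D_r>0$. Since $\varphi(\hat0,\hat0)=0$,
$$\varphi(\pi,\sigma)\ge\varphi(\pi,\hat0)\mathbf 1[\sigma=\hat0]+\varphi(\hat0,\sigma)\mathbf 1[\pi=\hat0].$$
Taking expectations gives $D_r\ge2b_k(r)G$. Hence $D_r>G$, the status is not NCdec, and Lemma 1 applies.

(2) Put $M=(1-b_k(r))/(1-2b_k(r))\ge1$. For $\pi\ne\sigma$, define
$$\varphi(\pi,\sigma)=\begin{cases}M&\text{if }\pi=\hat0\text{ or }\sigma=\hat0,\\ S(k,m)/(S(k,m)-1)&\text{if }|\pi|=|\sigma|=m,\\ 1&\text{otherwise.}\end{cases}$$
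In the second case $1<m<k$, so $S(k,m)\ge3$. Thus distinct partitions other than $\hat0$ are at distances in $[1,3/2]$, and each is at distance $M$ from $\hat0$. It follows that $\varphi$ is a metric, and so is its average.

Condition on $\pi$ and on $|\sigma|=m<k$. If $\pi\ne\hat0$, Lemma 2(1) shows that the mean cost is 1, except that it is 0 when $\pi=\hat1$ and $m=1$. With $\beta=\Pr(\pi=\hat0)$, we obtain
$$D_c=1+(M-1)\beta+\big[M(1-2\beta)-(1-\beta)\big]b_k(c)-c^{1-k}\sum_ip_i^k .$$
Maclaurin's inequality gives $\beta\le b_k(r)$, so the bracket is nonnegative. Therefore $D_c$ strictly increases with $c$. ∎

For the next lower bound, we restrict a kernel to a small part of the data. Extend $z_k$ and $D_\varphi$ to nonnegative matrices of any mass as homogeneous polynomials of degree $k$, and put $z_0=1$. Safety is unaffected by scaling. We write $\sqcup$ for the union of partitions of disjoint sets.

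**Lemma 3.** *Let $\varphi$ be an $r$-safe kernel of order $k$. Let $Q$ be a symmetric nonnegative $b\times b$ matrix with no zero row, where $0\le b<r$. For $\pi,\sigma\in\Pi_n$, put*
$$\varphi_n(\pi,\sigma)=\sum_{\pi',\sigma'\in\Pi_{k-n}}\varphi(\pi\sqcup\pi',\sigma\sqcup\sigma')\,z_{k-n}(Q)(\pi',\sigma').$$
*If $d\ge1$ is the least index with $\varphi_d\ne0$, then $\varphi_d$ is an $(r-b)$-safe kernel.*

*Proof.* It is nonnegative, permutation invariant and symmetric, since $Q$ is symmetric. Sorting tuples by the number of objects that fall in $P$ gives
$$D_\varphi(Q\oplus\varepsilon P)=D_\varphi(Q)+\binom kd\varepsilon^dD_{\varphi_d}(P)+O(\varepsilon^{d+1}).$$
Compare $P$ with $P[j,t]$ and let $\varepsilon\to0$ to obtain the safety inequality. ∎

In Lemma 3 only, "kernel" does not include the requirement $\varphi_d(\pi,\pi)=0$. We check this requirement in each application.

**Proof of Theorem 2(1).** Suppose that $\varphi$ is $(k+1)$-safe. The *components* of a pair $(\pi,\sigma)$ are the blocks of the finest common coarsening of $\pi$ and $\sigma$. A pair is *connected* if it has one component.

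*Step 1: remove common blocks.* Among the pairs with $\varphi>0$, let $d$ be the least number of positions outside the blocks common to $\pi$ and $\sigma$. Then $2\le d\le k$.

Apply Lemma 3 with the identity matrix of size $k-d$. Only pairs with $\pi'=\sigma'$ have positive weight, and on $k-d$ positions all such pairs do. Hence $\varphi_n=0$ for $1\le n<d$, while $\psi=\varphi_d$ is nonzero. It is supported on pairs with no common block, so it vanishes on the diagonal. It is $(d+1)$-safe.

*Step 2: keep one component.* Let $e$ be the least size of a component of a pair with $\psi>0$. A component of size one would be a common block, so $e\ge2$.

Apply Lemma 3 to $\psi$ with the all-ones matrix of size $d-e$. This matrix gives positive weight to every pair of partitions of $d-e$ positions. Hence $\psi_n=0$ for $1\le n<e$, while $\chi=\psi_e$ is nonzero. It is supported on connected pairs with no common block, so it vanishes on the diagonal. It is $(e+1)$-safe.

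*Step 3: split every cluster.* The pair $(\pi,\hat0)$ is connected only if $\pi=\hat1$. Put $\kappa=\chi(\hat1,\hat0)=\chi(\hat0,\hat1)$. Take a table with at most $e+1$ rows, split each column in turn into $t$ parts, and let $t\to\infty$. Safety gives
$$D_\chi(P)\le\kappa\sum_ip_i^e .\tag{2}$$
For the balanced column with $a=e+1$ rows, the left side is at least $\kappa b_e(a)$, and the right side is $\kappa a^{1-e}$. Since $a^eb_e(a)\ge a(a-1)>a$, we must have $\kappa=0$. Now (2), applied to the uniform $e\times e$ table, gives $\chi=0$. This is a contradiction. ∎

**Proof of Theorem 2(2).** Use the kernel (1). If a cluster meets two subsets, then the event $\sigma=\hat1\ne\pi$ has positive probability and positive cost. The same holds with the roles exchanged. Hence $D_\varphi$ is separating.

Fix an experiment with at most $k$ rows, and draw $k$ objects. Condition on the set $T$ of objects in the cluster being split, and on the rows and columns of all the others. The distribution of these data does not depend on $t$. Let $n=|T|$. We may assume $n\ge2$, since otherwise the split has no effect.

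The rows of the objects in $T$ are independent with a common distribution $\alpha$, and are independent of the split. Given that $T$ occupies $m$ parts, let
$$g_1(m)=\mathbb E A(\pi,\sigma),\qquad g_2(m)=\mathbb E A(\sigma,\pi),\qquad g=g_1+g_2 .$$
By Lemma 2, these functions do not depend on $t$, and weak monotonicity in $t$ follows if $g(m+1)\ge g(m)$ for all $m<n$. Call the step from $m$ to $m+1$ *critical* if $m+1=n$ and the objects outside $T$ have distinct columns. This is the only step in which $\sigma=\hat0$ occurs.

*Noncritical steps.* For fixed $\pi$, the value $A(\sigma,\pi)$ is either constant or a nonnegative combination of indicators that $\sigma$ separates given pairs. Only pairs within $T$ are affected by $m$. Hence $g_2(m+1)\ge g_2(m)$ by Lemma 2(3).

If two objects outside $T$ share a column, then for $m<n$ the partition $\sigma$ has at least two nonsingleton blocks. Thus $g_1(m)=0\le g_1(m+1)$. Otherwise, for $m<n$,
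$$g_1(m)=\omega^{n-m-1}\eta_m\Big(1-\sum_i\alpha_i^2\Big),$$
where $\eta_m\in[\omega,1]$ is the fraction of hooks among the $m$-block partitions of $T$. Since $\eta_{m+1}\ge\omega\ge\omega\eta_m$ for $m+1<n$, we again have $g_1(m+1)\ge g_1(m)$.

*The critical step.* Before this step, $\sigma$ is a hook $\sigma_B$ whose head is a random pair $B\subseteq T$. After it, $\sigma=\hat0$. Condition also on $B$ and on the rows of the $k-2$ objects outside $B$. From (1),
$$\Delta=\varphi(\pi,\hat0)-\varphi(\pi,\sigma_B)\quad\begin{cases}=-2&\text{if }\pi=\hat0,\\ =2&\text{if }\pi=\sigma_B,\\ \ge0&\text{otherwise.}\end{cases}$$
The last case uses $A(\pi,\hat0)=1\ge A(\pi,\sigma_B)$ and $A(\hat0,\pi)\ge A(\sigma_B,\pi)$.

If the $k-2$ conditioned rows are not distinct, then $\pi\ne\hat0$ and $\Delta\ge0$. If they are distinct, at most two rows remain unused. Let $x,y$ be their probabilities under $\alpha$, with 0 for a missing row. Then $\Pr(\pi=\hat0)=2xy$ and $\Pr(\pi=\sigma_B)=x^2+y^2$. Therefore
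$$\mathbb E\Delta\ge2(x-y)^2\ge0 .$$

*Strictness.* Let $k\ge3$. The event $n=k$ has positive probability. On it, the step from 1 to 2 is noncritical, and $g_2(2)>g_2(1)$ because $\pi=\hat1$ has positive probability. Now
$$\mathbb E\,g(m_t)=g(1)+\sum_{m<n}\big(g(m+1)-g(m)\big)\Pr(m_t>m),$$
and $\Pr(m_t>1)=1-t^{1-k}$ strictly increases with $t$. Thus the status is NCdec. The last assertion of the theorem follows from the two parts and Lemma 1. ∎

**Proof of Corollary 1.** Suppose that $\varphi$ is 4-safe, and apply Lemma 3 with $Q=(1)$. Then $\varphi_1=0$, while $\varphi_2$ is nonzero and vanishes on the diagonal. It is a 3-safe kernel of order 2, contrary to Theorem 2(1). ∎

**Proof of Theorem 3.** Suppose that $D$ is 3-safe. Write a profile as $(x,y,y')$, the probabilities that a pair is joined by both partitions, by $U$ only, and by $V$ only. Symmetry gives $f(x,y,y')=f(x,y',y)$. The table
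$$P(\mu,\nu,\tau)=\frac14\begin{pmatrix}1+\mu+\nu+\tau&1+\mu-\nu-\tau\\ 1-\mu+\nu-\tau&1-\mu-\nu+\tau\end{pmatrix}$$
has
$$x=\frac{1+\mu^2+\nu^2+\tau^2}{4},\qquad x+y=\frac{1+\mu^2}{2},\qquad x+y'=\frac{1+\nu^2}{2}.$$
This map has invertible derivative when $\mu\nu\tau\ne0$. The choice $\mu=\nu=\sqrt{1/4+6s}$ and $\tau=\sqrt{1-4s}$ gives the profile
$$w(s)=(5/8+2s,\ s,\ s).$$
All four entries of the table are positive for $0<s\le1/100$. At $s=0$, it is $\operatorname{diag}(3/4,1/4)$.

Multiply $P(\mu,\nu,\tau)$ by $1-3\varepsilon$, add a third row of zeros, and append the column $(\varepsilon,\varepsilon,\varepsilon)^T$. Put $\xi=3\varepsilon^2/2$. Halving the new column changes the profile by exactly $(-\xi,\xi,-2\xi)$.

Fix $s_0\in(0,1/100)$. By the implicit function theorem and compactness, for all small $\varepsilon$ and all $s\in[s_0,1/100]$, both $w(s)$ and $w(s)+(-\xi,-2\xi,\xi)$ are profiles of such $3\times3$ tables. Using safety, symmetry and safety again,
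$$f(w(s))\le f\big(w(s)+(-\xi,\xi,-2\xi)\big)=f\big(w(s)+(-\xi,-2\xi,\xi)\big)\le f(w(s-\xi)).$$
Choose a small $\xi$ such that $1/100-s_0$ is a multiple of $\xi$, and iterate. This gives $0<f(w(1/100))\le f(w(s_0))$. As $s_0\to0$, the right side tends to $f(w(0))=0$, a contradiction. ∎

**Proof of Theorem 4.** Suppose that $D$ is $k^3$-safe. By symmetry, splitting a row of a table with at most $k^3$ columns cannot lower $D$ either. We will approach perfect agreement by alternating splits with replacements that preserve the profile.

*Coordinates.* For $\pi,\sigma\in\Pi_d$, let $h_{\pi,\sigma}(P)$ be the sum of $\prod_{l=1}^dP_{i_lj_l}$ over all sequences in which $i_l$ is constant on the blocks of $\pi$ and $j_l$ is constant on the blocks of $\sigma$. This quantity factors over components, and a component of size one contributes the total mass. For a connected pair, it is additive under $\oplus$.

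Let $h(P)$ list these values for the connected pairs of degrees $d=2,\dots,k$. By Möbius inversion on $\Pi_k\times\Pi_k$, the profile of a table is a polynomial function of $h(P)$. So $D$ is a function of $h$, continuous at every table with at least two rows and two columns.

Let $J_{a,b}(u)$ be the $a\times b$ matrix with all entries $u$. Its coordinates of degree $d$ are $a^{|\pi|}b^{|\sigma|}u^d$. In degree $d$, define the vectors
$$R_{d,a}=(a^{|\pi|}),\qquad C_{d,a}=(a^{|\sigma|}),\qquad X_d=(\mathbf 1[\sigma=\hat0]),\qquad Y_d=(\mathbf 1[\pi=\hat0]),$$
and put $E_d=R_{d,1}=C_{d,1}$. By the Vandermonde determinant, all of them lie in the span $W_d$ of the $R_{d,a}$ and $C_{d,a}$ with $1\le a\le d$. Set
$$W=\bigoplus_{d=2}^kW_d,\qquad Z=\bigoplus_{d=2}^kW_d/\mathbb RE_d .$$
A bar denotes the image in $Z$. We use Euclidean norms in which different degrees are orthogonal. The map $\delta_\lambda$ multiplies degree $d$ by $\lambda^d$, so that $h(\lambda P)=\delta_\lambda h(P)$.

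*Step 1: splits generate every direction in $Z$.* Let $2\le a\le k+1$ and $u>0$. Splitting a block $J_{1,1}(au)$ into $J_{1,a}(u)$ changes $h$ by
$$\big(u^d(C_{d,a}-a^dE_d)\big)_d .$$
Splitting $J_{a,1}(u)$ into $J_{a,t}(u/t)$ and letting $t\to\infty$ changes it by
$$\big(u^d(aX_d-R_{d,a})\big)_d ,$$
because a connected pair with $\sigma=\hat0$ has $|\pi|=1$. Call these vectors and their transposed versions *moves*. We claim that their nonnegative combinations fill $Z$.

If not, some nonzero linear functional $L$ on $W$ vanishes on every $E_d$ and is nonnegative on every move. Let $d$ be the least degree on which $L$ is nonzero. Dividing by $u^d$ and letting $u\to0$ gives, for $2\le a\le k+1$,
$$0\le L(R_{d,a})\le aL(X_d),\qquad 0\le L(C_{d,a})\le aL(Y_d).\tag{3}$$
The polynomial $L(R_{d,a}+C_{d,a})$ in $a$ vanishes at 0 and 1, so it equals $a(a-1)q(a)$. Here $q$ has degree at most $d-2$, and its coefficient of $a^{d-2}$ is $\kappa=L(X_d+Y_d)\ge0$.

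By (3), $0\le q(a)\le\kappa/2$ for $a=3,\dots,d+1$. The finite difference of order $d-2$ on these points therefore gives
$$(d-2)!\,\kappa\le\max(1,2^{d-3})\,\kappa/2 .$$
Since $(d-2)!\ge\max(1,2^{d-3})$, we get $\kappa=0$. Then (3) shows that $L$ vanishes on $W_d$, a contradiction. This proves the claim. Finitely many moves suffice, since we need only express a basis of $Z$ and its negatives.

*Step 2: tables for the intermediate points.* Put
$$Q_0=\bigoplus_{a=2}^k\bigoplus_{l=1}^{k-1}\big(J_{a,1}(l)\oplus J_{1,a}(l)\big),\qquad \zeta=\bar h(Q_0).$$
Vary the common entry of each block independently. The matrix $(dl^{d-1})$, with $2\le d\le k$ and $1\le l<k$, is invertible. Hence the derivative of $\bar h$ is onto $Z$. For some $\rho>0$, every point of the open ball $\Omega$ of radius $3\rho$ about $\zeta$ is therefore $\bar h(Q)$ for a matrix $Q$ of this shape with block entries in $(0,k)$.

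Fix a diagonal table $P_0$ with $k$ distinct entries. The power sums of degrees $1,\dots,k$ are local coordinates for these entries. This gives an $\eta>0$ with the following property.

> Let $w\in W$ satisfy $\|w-h(P_0)\|<\eta$, and let $0<\lambda<\eta$. Let $B$ be empty or the initial block of a move, with mass less than $\eta$. If $\bar w-\bar h(B)\in\delta_\lambda\Omega$, then $w=h(P)$ for a table $P=P_1\oplus\lambda Q\oplus B$ with $P_1$ diagonal of size $k$.

Indeed, first choose $Q$ to match $\bar w$. The remainder $w-h(\lambda Q)-h(B)$ is a combination of the $E_d$ close to $h(P_0)$. Choose $P_1$ to have these power sums and to make the total mass 1. In the same way, if $\bar w=0$ and $\|w-h(P_0)\|<\eta$, then $w$ comes from a diagonal table.

The numbers of rows and of columns of $P$ are at most
$$k+(k-1)\sum_{a=2}^k(a+1)+(k+1)=k^3-\frac{(k-2)(k^2+3)}{2}\le k^3 .$$
Thus splitting $B$ cannot lower $D$. For a move with $t\to\infty$, the same follows by continuity, provided that its endpoint also comes from such a table.

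*Step 3: descent to perfect agreement.* Let $\Omega_0$ be the closed ball of radius $\rho$ about $\zeta$. Choose $\theta\in(0,1)$ with $\delta_\theta\zeta\in\Omega_0$. Take finitely many moves $v_i$, with initial blocks $B_i$, whose nonnegative combinations fill $Z$. Applying one small dilation to all of them preserves this property and ensures
$$\sum_i\|\bar v_i\|\le\theta^k\rho,\qquad \|\bar h(B_i)\|<\rho .$$

For $z\in\Omega_0$, write $\delta_\theta\zeta-z=\sum_ic_i\bar v_i$ with $0\le c_i\le K$, where $K$ does not depend on $z$. As $s$ runs from 0 to 1, perform move $i$ whenever $\lfloor sc_i\rfloor$ increases, breaking ties arbitrarily. Call this a *round*.

Every point visited is within $\theta^k\rho$ of the segment from $z$ to $\delta_\theta\zeta$, which lies in $\Omega_0$. Such a point therefore lies in $\Omega$, even after any $\bar h(B_i)$ is subtracted. The last point is within $\theta^k\rho$ of $\delta_\theta\zeta$, so it lies in $\delta_\theta\Omega_0$.

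Start at $w_0=h(P_0)+h(\varepsilon Q_0)$. For $n=0,1,\dots$, perform a round dilated by $\lambda=\varepsilon\theta^n$. It leads from $w_n$ to a point $w_{n+1}$ with $\bar w_{n+1}\in\delta_{\varepsilon\theta^{n+1}}\Omega_0$. This round has boundedly many moves, each of norm $O(\varepsilon^2\theta^{2n})$ in $W$. So for small $\varepsilon$, the whole path stays within $\eta/2$ of $h(P_0)$.

Step 2 now applies at every point of the path, and $D$ never decreases along it. The points $w_n$ converge to a limit with image 0 in $Z$, which comes from a diagonal table. By continuity, their scores tend to 0. However, the table realizing $w_0$ contains a block $J_{2,1}(u)$, so it has $U\ne V$ and a positive score. This is a contradiction. ∎
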